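# Parametric Adaptive Learning Can Approximate Arbitrary Dynamics in Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the perfect-memory version of Heller and Sarin's learning model, in which an unplayed action is credited with $\delta$ times its payoff and $\gamma$ units of experience. If unplayed actions are overvalued and states are independent, choice frequencies converge to a mixture determined by expected payoffs. We ask how far this extends to exogenous Markov chains with positive transition probabilities. For $0<\gamma\le1$, $0<\delta\ne\gamma$, and an agent who optimizes to within $O(1/t)$ at date $t$, it extends if and only if $\delta=1$. If moreover $\gamma<1$ and $\delta\neq1$, the frequencies can be made to approximate, in rescaled logarithmic time, the dynamics $\dot x=F(x)-x$ for any Lipschitz self-map $F$ of the simplex. With at least three actions and a suitable initial state, their limit set can approximate any compact connected set with high probability. The examples form open sets of environments. Vanishing uniform choice noise on a scale coarser than $1/t$ restores the original prediction.

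## 1 Introduction

Models of adaptive learning are usually analyzed with independent draws of the state of the world. When the agent averages over his whole past, independence looks like a convenience, since averages converge along an ergodic Markov chain as well. Heller and Sarin (2000, Section 4) accordingly suggest that the qualitative conclusions of their parametric model should carry over to Markovian environments.

In this paper we examine that suggestion for their most distinctive conclusion, Proposition 3(a). Their agent keeps a score and an experience counter for each action. An unplayed action is credited with $\delta$ times its payoff and with $\gamma\in(0,1]$ units of experience. If this makes unplayed actions look better than they are, and experience does not decay, the scores of the actions in use are driven together. Choice frequencies then converge to a mixture that depends on the environment only through expected payoffs.

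We first show that this conclusion holds for every finite Markov chain with positive transition probabilities in two cases: when $\delta=1$, and when the agent perturbs his scores by vanishing uniform noise that is large relative to $1/t$.

Our main result is a converse. Suppose that $0<\gamma<1$, that $\delta\notin\{0,\gamma,1\}$, and that the agent optimizes to within $O(1/t)$. Take any Lipschitz map $F$ of the simplex into itself. There is an open set of such chains in which the frequencies almost surely follow $\dot x=F(x)-x$, to any prescribed accuracy, in rescaled logarithmic time. Independent draws from the same stationary distribution would make the frequencies converge to a nearly uniform mixture.

The limit set of any sequence of empirical frequencies is compact and connected. With three or more actions, we show that a suitable chain and initial state approximate every such set with probability close to one. When $\gamma=1$ and $\delta\notin\{0,1\}$ we obtain less: the frequencies can be held near any prescribed point.

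The reason is that the scores are tied to within $O(1/t)$, which is also the effect of a single payoff. The last few payoffs therefore decide what the agent does, however long he has been learning. A payoff moves a score in inverse proportion to its experience counter, so his response to a fixed sequence of payoffs depends on his past frequencies. We design sequences for which this dependence is nearly arbitrary. The resulting chains are large, and have rare payoffs much greater than the expected payoffs.

Several earlier papers are related. Grünewälder and Khaleghi (2019) stress that adaptive sampling of dependent payoffs changes their distribution. Banchio and Mantegazza (2022) show that discontinuous choice can couple the estimates of two learners and sustain cooperation. Satpathy (2026) obtains almost sure cycling of frequencies for a single logit learner whose actions affect the state. Andrade, Frongillo and Piliouras (2021) approximately embed arbitrary flows in the replicator dynamics of larger matrix games. In the last three papers the payoffs the learner faces respond to what is played. Here nature ignores the agent, no actions are added, and the dynamics appear in the choice frequencies themselves.

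Our use of commutators and the Stone–Weierstrass theorem, to make one input act differently at different parameter values, comes from ensemble control. See Khaneja and Li (2005) and Agrachev, Baryshnikov and Sarychev (2016). Those papers treat smooth systems, and we prove the version needed for our discontinuous one.

Section 2 describes the model. Section 3 contains the results and proofs. Section 4 discusses what remains open.

## 2 The Model

The actions are $A=\{1,\dots,I\}$, with $I\ge2$, and $\Delta(A)$ is the simplex. We write $e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the maximum norm.

An *environment* consists of a finite set $\Omega$, payoffs $\pi:\Omega\to\mathbb R^I$, and a transition matrix $P$. Given the past and the current action $a_t$, the state $\omega_t$ has law $P(\omega_{t-1},\cdot)$. The environment is *positive* if every entry of $P$ is positive. We then write $\mu$ for the stationary distribution and $\bar\pi^i$ for the expected payoff of $i$ under $\mu$. The distance between two environments on the same $\Omega$ is the largest difference between corresponding payoffs or transition probabilities.

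Throughout, $\delta\ge0$, $\gamma\in(0,1]$, and Heller and Sarin's memory parameter is $\rho=1$. Starting from scores $s_0$ and counters $N_0\ge0$,

$$N^i_t=N^i_{t-1}+\gamma+(1-\gamma)1\{a_t=i\},$$

$$N^i_ts^i_t=N^i_{t-1}s^i_{t-1}+\big(\delta+(1-\delta)1\{a_t=i\}\big)\pi^i(\omega_t).$$

The choice frequencies are $\alpha_t=t^{-1}\sum_{\tau\le t}e_{a_\tau}$. Put

$$u^i(\alpha)=\frac1{\gamma+(1-\gamma)\alpha^i},\qquad U=u(\Delta(A)),\qquad \nu=1+(I-1)\gamma .$$

Then $N_t^i=N_0^i+t/u^i(\alpha_t)$. On $U$ we have $1\le u^i\le1/\gamma$ and $\sum_i1/u^i=\nu$.

An *agent* consists of $s_0$, $N_0$, and a possibly random rule for choosing $a_t$ from past scores and choices.

**Definition 1.** An agent has *tolerance* $(\varepsilon_t)$ if the conditional probability that $s^{a_t}_{t-1}<\max_i s^i_{t-1}-\varepsilon_t$ tends to zero, uniformly over histories. He is *$D$-sharp* if he has tolerance $D/t$.

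A myopic agent is $0$-sharp under any tie-breaking rule. He remains so if he experiments with vanishing probability.

**Definition 2.** An agent is *coarse* if he maximizes $s^i_{t-1}+\varepsilon_t\theta^i_t$, where the $\theta^i_t$ are independent and uniform on $[0,1]$, $\varepsilon_t\to0$, and $t\varepsilon_t\to\infty$.

The same rule with $t\varepsilon_t\le D$ is $D$-sharp. Both kinds of agent are asymptotically myopic in the sense of Fudenberg and Kreps (1993).

## 3 Analysis

Unplayed actions are overvalued when

$$(\delta-\gamma)\max_i\bar\pi^i>0. \tag{1}$$

With independent states, an action used with frequency $x$ has asymptotic score

$$v^i(x)=\bar\pi^i\,\frac{\delta+(1-\delta)x}{\gamma+(1-\gamma)x}$$

(Heller and Sarin, equation (1)). This function is strictly decreasing if $(\delta-\gamma)\bar\pi^i>0$. Under (1), any other action has $v^i\le0$, while the best action has $v^i>0$. Hence there is a unique pair $\alpha_*\in\Delta(A)$, $S_*\in\mathbb R$ with

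$$v^i(\alpha^i_*)\le S_*\quad\text{for all }i,\qquad\text{with equality if }\alpha^i_*>0 .$$

The mixture $\alpha_*$ is the prediction of their Proposition 3(a). It is continuous in the expected payoffs, and uniform when they are equal.

### 3.1 $\delta=1$, or coarse choice

Serial dependence matters only through the correlation between choices and payoffs. If $\delta=1$, this correlation does not enter the scores. If the agent is coarse, it vanishes.

**Proposition 1.** *In a positive environment satisfying (1), $\alpha_t\to\alpha_*$ almost surely in each of the following cases.*

*(a) The agent has a tolerance tending to zero, and either the states are independent or $\delta=1$.*

*(b) The agent is coarse.*

The case of independent states and a myopic agent is due to Heller and Sarin.

**Proof.** Let $X_t=1\{a_t=i\}(\pi^i(\omega_t)-\bar\pi^i)$. The ergodic theorem gives

$$N^i_ts^i_t/t=\bar\pi^i\big(\delta+(1-\delta)\alpha^i_t\big)+\frac{1-\delta}{t}\sum_{\tau\le t}X_\tau+o(1).$$

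In case (a) the middle term is either zero or an average of bounded martingale differences, so it vanishes.

In case (b) the choice probabilities are a fixed Lipschitz function of $s_{t-1}/\varepsilon_t$. Scores move by $O(1/t)$ per period. For fixed $k$, replacing $s_{t-1}$ by $s_{t-k}$ therefore changes these probabilities by $o(1)$. So the expectation of $X_t$ given the history at $t-k$ is at most $r_k+o(1)$ in absolute value, where $r_k=\max_\omega|P^k\pi^i(\omega)-\bar\pi^i|$. The martingale strong law along each residue class modulo $k$ gives $\limsup_t|t^{-1}\sum_{\tau\le t}X_\tau|\le r_k$, and $r_k\to0$.

In both cases, then, $s^i_t=v^i(\alpha^i_t)+o(1)$. At every date some $j$ with $\alpha^j_*>0$ has $\alpha^j_t\le\alpha^j_*$, so the highest score is at least $S_*-o(1)$. If $\alpha^i_t\ge\alpha^i_*+\epsilon$, the score of $i$ is asymptotically below $S_*$ by a fixed amount. The dates at which such an action is chosen have density zero. Hence $\limsup\alpha^i_t\le\alpha^i_*+\epsilon$ for every $i$ and $\epsilon>0$. ∎

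### 3.2 $\gamma\in(0,1]$, $\delta\notin\{0,\gamma,1\}$

This subsection constructs the environments. We begin with a simplified system that describes a short stretch of play at a late date.

Fix $u\in U$ and a nonempty $K\subseteq A$. Think of $K$ as the actions tied for the lead, the rest being too far behind to matter. A *run* of $p_1,\dots,p_L\in\mathbb R^I$ starts at $q=0\in\mathbb R^K$. At step $k$ it selects any $a$ maximizing $q^a$, adds $u^ap^a_k/\delta$ to $q^a$, and adds $u^ip^i_k$ to every other $q^i$. We seek one sequence that has a prescribed effect for all $u$ and $K$.

Let

$$H(q)=\sum_{i\in K}q^i+(\delta-1)\max_{i\in K}q^i .$$

As a function of $q^i$, this has slope $\delta$ when $i$ leads and slope $1$ otherwise. Define the *move* $[i,r]$ to change $q^i$ alone, so that $H$ changes by $ru^i$. If $i\notin K$, the move does nothing. Moves are Lipschitz in $q$, uniformly in $u$, and $[i,-r]$ inverts $[i,r]$.

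A *word* is a finite sequence of moves, performed from left to right. It is *balanced* if the amounts $r$ for each action sum to zero. A balanced word preserves $H$.

**Lemma 1.** *Let $f^2,\dots,f^I$ be continuous on $U$ and let $\epsilon>0$. There is $R_0$ such that, for every $Q$, some balanced word has the following properties for all $u$ and $K$.*

*(a) If $1\notin K$, it is the identity.*

*(b) Suppose $1\in K$, $\|q\|\le Q$, and action 1 leads by at least $R_0$. Then action 1 ends with a lead of at least one. Each other $q^j$ changes by an amount within $\epsilon$ of $f^j(u)$ if $K=A$, and within $\epsilon$ of zero otherwise.*

**Proof.** Let $u^K$ be $u$ with the coordinates outside $K$ set to zero.

*Reading the counters.* Consider a bounded set of vectors $q$ at which action 1 leads. For $k\ne1$ and $r\ge0$, put $r'=r/(1-\delta)$ and take the word

$$[k,R]\,[1,R']\,[k,r']\,[1,-R']\,[k,\delta r-r'-R],$$

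with $R$ large and $R'$ much larger. If $k\notin K$ it is the identity.

Suppose $k\in K$. The first move puts $k$ far ahead, and the second puts 1 far ahead. The third adds $r'u^k$ to $q^k$. After the fourth, $k$ leads again and $H$ exceeds its value after the first move by $r'u^k$. So $q^1$ has risen by $(1-\delta)r'u^k=ru^k$. The whole word raises $H$ by $\delta ru^k$, so the last move returns $q^k$ to its original value.

For $k=1$, the move $[1,\delta r]$ adds $ru^1$ to $q^1$. Concatenating, for any $r\in\mathbb R^I_+$ we obtain a word $W_r$ that, on the given set, adds $r\cdot u^K$ to $q^1$ and changes nothing else.

*Testing an inequality.* For $j\ne1$ and $\beta\ge0$, consider the balanced word

$$W_{Mr}\,[j,M\beta]\,[1,\xi]\,[j,-M\beta]\,[1,-\xi]\,W_{Mr}^{-1}. \tag{2}$$

It is the identity unless $1,j\in K$. Suppose $1,j\in K$, and let $q$ range over a bounded set on which the lead of action 1 exceeds a sufficiently large multiple of $|\xi|$. Construct $W_{Mr}$ for this set enlarged by $O(|\xi|)$. There is $C$, independent of $M$, for which the following hold.

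If $r\cdot u^K/u^j>\beta+C/M$, action 1 leads throughout the four middle moves, and they cancel.

If $r\cdot u^K/u^j<\beta-C/M$, action $j$ leads during $[1,\xi]$ and action 1 leads during $[1,-\xi]$. So (2) adds $(1-1/\delta)\xi u^1$ to $q^1$. Since it preserves $H$, it adds $(1-\delta)\xi u^1$ to $q^j$.

In the remaining case $q^1$ changes by $O(|\xi|)$, and hence so does $q^j$. In no case does another coordinate change.

*Approximation.* Fix $j$, and let $X$ be the compact set of vectors $u^K/u^j$ with $u\in U$ and $1,j\in K$. The part of $X$ with $K=A$ is at positive distance from the rest, where some coordinate is zero. Also $u/u^j$ determines $u$, because $\sum_i1/u^i=\nu$. So there is a continuous function on $X$ equal to $f^j(u)/((1-\delta)u^1)$ at $u/u^j$, and to zero on the rest.

By the Stone–Weierstrass theorem, this function is uniformly approximated by a finite sum $\sum_nc_n\exp(-r_n\cdot x)$ with $r_n\in\mathbb R^I_+$. For $y\ge0$,

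$$\Big|e^{-y}-\frac1J\sum_{k=1}^J1\{y<\log(J/k)\}\Big|\le\frac1J .$$

Concatenate the words (2) with $r=r_n$, $\xi=c_n/J$ and $\beta=\log(J/k)$, over all $n$ and $k$. For large $M$, at most one of the $J$ words for each $n$ falls in the remaining case above. The total change in $q^j$ is therefore

$$(1-\delta)u^1\sum_nc_n\exp(-r_n\cdot u^K/u^j)+O\Big(\sum_n|c_n|/J\Big).$$

Do this for each $j$. Between successive words (2), the cumulative displacement of $q$ is bounded by a constant times the sum of all the $|c_n|$, independently of $J$, $Q$ and $M$. We may thus choose the exponential sums first, then $J$ and $R_0$, and finally, given $Q$, the number $M$ and the words $W_{Mr_n}$. ∎

**Lemma 2.** *Let $f:U\to\mathbb R^I$ be continuous with $(\delta-1)H(f(u))\ge0$, and let $\epsilon>0$. There are $p_1,\dots,p_L$ with sum zero such that, for all $u$, every run ends within $\epsilon$ of $f(u)$ if $K=A$, and within $\epsilon$ of $0$ if $K\ne A$.*

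**Proof.** Put $g(u)=H(f(u))/(\delta-1/\delta)\ge0$. We first describe a procedure that uses moves. Its errors can be made arbitrarily small by Lemma 1.

Apply $[1,R]$ with $R$ large, and then the word of Lemma 1 for $(g,0,\dots,0)$. Next take a single step of a run, with vector $-Re_1$. If $1\in K$, action 1 leads at this point, so the step subtracts $Ru^1/\delta$ from $q^1$. For $K=A$, conservation of $H$ by the word shows that the result is approximately $(-g/\delta,g,0,\dots,0)$. At that point $H$ equals $(\delta-1/\delta)g=H(f)$. For $K\ne A$ the result is approximately zero.

Now apply $[1,R']$ with $R'$ large, the word of Lemma 1 for $(f^2-g,f^3,\dots,f^I)$, and $[1,-R']$. This preserves $H$ and puts every coordinate other than the first near its target. Since $H$ is near its target and has slope at least $\min(1,\delta)$ in $q^1$, the first coordinate is near its target too. If $1\notin K$, the whole procedure is the identity.

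Finally, replace each move $[i,r]$ by $n$ steps $(r/n)e_i$. Such a step changes $H$ by exactly $ru^i/n$, unless $q^i$ touches or crosses the largest other coordinate. This happens in at most two steps per move, so each move is reproduced with error $O(1/n)$ under any tie-breaking. The moves are Lipschitz, and the undivided step is taken with a lead of at least one. A large $n$ therefore suffices. The vectors sum to zero by construction. ∎

We now return to the learning process. Fix $b\in(0,1/I]$ and put

$$\pi_0=\frac{b+\gamma(1-b)}{\delta-\gamma},\qquad S=\pi_0+1-b,\qquad y^i_t=N^i_t(s^i_t-S).$$

Then $\delta\pi_0-\gamma S=b$ and $\pi_0-S=b-1$. So a period with payoff vector $\pi_0\mathbf 1$ changes $y$ by

$$\Delta y=b\mathbf 1-e_{a_t}. \tag{3}$$

If $y$ first receives the bonus $\lambda(G-b\mathbf 1)$, then $\lambda$ such periods return it to its starting point exactly when the actions are used in the proportions $G$. Lemma 2 lets this bonus depend on the frequencies.

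**Definition 3.** A continuous map $G:\Delta(A)\to\Delta(A)$, required to be constant if $\gamma=1$, is *$b$-admissible* if for every $\alpha$:

(A1) $G^i(\alpha)>(1-\gamma)\alpha^i$ for all $i$;

(A2) the vector $f$ with $f^i=u^i(\alpha)(G^i(\alpha)-b)$ satisfies $(\delta-1)H(f)\ge0$.

This $f$ is a continuous function of $u$, so Lemma 2 applies to it. Call $t(\max_js^j_t-s^i_t)$ the *gap* of action $i$ at date $t$.

**Lemma 3.** *Let $G$ be $b$-admissible, and let $p_1,\dots,p_L$ be given by Lemma 2 for its $f$ and for $\epsilon$. Given $B$ and $D$, the following holds for all small $\eta>0$.*

*Suppose that $\lambda\ge1/\eta$, $t\ge(\lambda+\|N_0\|)/\eta$, $\|s_t\|\le B$, and no gap at $t$ lies in $(\eta\lambda,\lambda/\eta)$. Suppose that at each date $t+k$, $1\le k\le L$, the payoff vector is within one of $\pi_0\mathbf 1+\lambda p_k/\delta$, and the chosen score is within $D/t$ of the highest. Then $(y_{t+L}-y_t)/\lambda$ is within $2\epsilon$ of $G(\alpha_t)-b\mathbf 1$ if all gaps are at most $\eta\lambda$, and within $2\epsilon$ of $0$ otherwise.*

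**Proof.** Otherwise there are counterexamples with $\eta\to0$. Pass to a subsequence along which $\alpha_t\to\alpha$, the $L$ choices are fixed, and the set $K$ of actions with gap at most $\eta\lambda$ is fixed.

Put $q^i_k=(t/\lambda)(s^i_{t+k}-\max_js^j_t)$. Then $q^i_0\to0$ on $K$ and $q^i_0\to-\infty$ off $K$. The scores stay bounded and $t/N^i_{t+k}\to u^i(\alpha)$. By the updating equations, $q^i_k-q^i_{k-1}$ tends to $u^ip^i_k/\delta$ if $i$ is chosen and to $u^ip^i_k$ otherwise. Since $D/\lambda\to0$, the limit on $K$ is a run, and no action outside $K$ is chosen.

Hence $(y^i_{t+L}-y^i_t)/\lambda$ tends to $\lim q^i_L/u^i$ for $i\in K$, and to $\sum_kp^i_k=0$ for $i\notin K$. As $u^i\ge1$, this contradicts Lemma 2. ∎

Two difficulties remain. The agent's scores need not be tied, and Lemma 3 says nothing about gaps of intermediate size. We deal with the second by drawing $\lambda$ from many widely separated values, so that any given gaps spoil only a few of them.

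Take two $b$-admissible maps $G_0,G_1$. The first will be used only to select a starting point. Let $(p_{c,k})_{k\le L}$, $c=0,1$, be their sequences from Lemma 2, padded with zeros to a common length. For integers $1/\eta$ and $m$ to be chosen, define $\lambda_l$ and $\bar\lambda$ by

$$\lambda_l=\eta^{-2l}\quad(1\le l\le m),\qquad \sum_{l=1}^m\frac{\bar\lambda}{m\lambda_l}=\frac12 .$$

The environment $E_\chi$, for $\chi\in[0,1]$, has state space $\Omega_0\cup\Omega_1$. Each $\Omega_c$ consists of a *hub* $h_c$ and $m$ otherwise disjoint deterministic loops through it.

- At $h_c$ the chain stays with probability $1/2$, and enters loop $l$ with probability $\bar\lambda/(m\lambda_l)$. We call these the *nominal* probabilities.
- Loop $l$ has $L$ *active* states, with payoffs $\pi_0\mathbf 1+\lambda_lp_{c,k}/\delta$. They are followed by $\lambda_l$ *quiet* states with payoffs $\pi_0\mathbf 1$, the last of which is $h_c$.
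- Every transition into $h_0$ is redirected to $h_1$ with probability $\chi$.

Let $c(t)$ be the index with $\omega_t\in\Omega_{c(t)}$. We shall consider all environments within some distance $\zeta$ of $E_\chi$. For a given agent, a statement holds *eventually* if the probability that it holds at all $t\ge t_*$ tends to one as $t_*\to\infty$, uniformly over $\chi$, these environments, and the initial state.

**Lemma 4.** *Given $G_0,G_1$, $D$ and $\epsilon'>0$, the construction and $\zeta>0$ can be chosen so that, for every $D$-sharp agent, eventually*

$$\Big\|\alpha_t-\frac1t\sum_{\tau\le t}G_{c(\tau)}(\alpha_\tau)\Big\|\le\epsilon' . \tag{4}$$

**Proof.** In this proof the constants in $O(\cdot)$ depend only on $I,\gamma,\delta$. Use Lemma 2 with an $\epsilon$ that is small relative to $\epsilon'$, to $b$, and to the least margin in (A1). Put

$$\Pi=\max_c\sum_k\|p_{c,k}\|,\qquad B=\frac{1+\delta}\gamma\Big(|\pi_0|+2+\frac\Pi\delta\Big),\qquad C_1=\Big(1+\frac1\delta\Big)\Pi+2 .$$

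Choose $\eta$ small enough for Lemma 3, with $L\le\epsilon\lambda_1$ and $2I(D+2)/\gamma\le\eta\lambda_1$. Choose $m\ge IC_1/\epsilon$. Note that $\bar\lambda\ge\lambda_1/2\ge1/(2\epsilon)$.

The letter $C$ denotes constants that may depend on all these choices. A small $\xi>0$ is chosen after them, and $\zeta\le\epsilon/(1+\delta)$ is chosen last. The active part of a loop of size $\lambda$ changes $y$ by at most $C_1\lambda$.

*Step 1: Epochs.* Cut time into *epochs* that end at the successive visits to the hubs, and let $\ell_n$ be the length of epoch $n$. An epoch is *regular* if all its choices are within the tolerance, and it is either a single hub-to-hub step (type $0$) or a passage through loop $l$ of its starting hub, ending at either hub (type $l$).

For small $\zeta$, a hub is reached from any state within $L+\lambda_m$ steps with probability at least $1/2$. Thus $\mathbb E[\ell_n^2\mid\text{past}]\le C$. For small $\zeta$ and large $n$, the conditional probability of each type is within $\xi$ of its nominal value. By the Cauchy–Schwarz inequality, we can also ensure $\mathbb E[\ell_n1\{\text{irregular}\}\mid\text{past}]\le\xi$.

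We use the following uniform strong law. If $X_n$ is determined by the end of epoch $n$ and $|X_n|\le C\ell_n$, then for each $\xi'>0$, eventually

$$\Big|\sum_{k\le n}\big(X_k-\mathbb E[X_k\mid\text{past}]\big)\Big|\le\xi'n . \tag{5}$$

This follows from Kolmogorov's martingale maximal inequality on dyadic blocks. Chebyshev's inequality gives $\ell_n\le\xi'n$ eventually. So an unfinished epoch, or a fixed number of initial epochs, contributes $o(t)$ to the sums below.

Call a regular epoch of type $l\ge1$ *ambiguous* if some initial gap lies in $(\eta\lambda_l,\lambda_l/\eta)$. Call it *tied* if all initial gaps are at most $\eta\lambda_l$, and *split* otherwise. These intervals are disjoint for different $l$, so given the past at most $I$ types can be ambiguous. The conditional expectation of $\ell_n1\{\text{ambiguous}\}$ is therefore at most $2I\bar\lambda/m+C\xi$, while that of $\ell_n$ is at least $\bar\lambda-C\xi$.

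By (5), eventually the first $t$ dates contain $O(\epsilon t)$ epochs, $O(\xi t)$ dates in irregular epochs, and $O(\epsilon t/C_1)$ dates in ambiguous epochs. The average of $\|\pi\|$ over a regular epoch is at most $|\pi_0|+1+\Pi/\delta$. So eventually $\|s_t\|\le B$, and Lemma 3 applies to all tied and split epochs.

*Step 2: The average score.* Define

$$Y=\sum_iy^i,\qquad \sigma=\frac Y{\sum_iN^i},\qquad w^i=\frac{N^i}{\sum_jN^j},\qquad z=y-Yw .$$

Thus $S+\sigma$ is a weighted average of the scores, $z^i=N^i(s^i-S-\sigma)$, and $\sum_iz^i=0$.

By (3), a quiet period changes $Y$ by $-(1-Ib)+O(\epsilon)$. By Lemma 3, an active part changes it by $\lambda(1-Ib)+O(\epsilon\lambda)$ in a tied epoch, and by $O(\epsilon\lambda)$ in a split one. Ambiguous and irregular epochs contribute $O(\epsilon t)$ in total. Hence eventually

$$-(1-Ib)-O(\epsilon)\le\nu\sigma_t\le O(\epsilon). \tag{6}$$

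In particular $|\sigma_t|\le1$. Direct calculation gives the one-period identity

$$\Delta z^i=\Delta y^i-\sigma_{t-1}\Delta N^i-w^i_t(\Delta Y-\nu\sigma_{t-1}). \tag{7}$$

So $z$ moves by at most $C$ per period. Within a regular epoch, $\alpha$, $w$ and $\sigma$ change by $o(1)$. Over its active part,

$$\Delta z=\Delta y-w\,\Delta Y+O(\epsilon\lambda). \tag{8}$$

*Step 3: Ties persist.* By (7), in a quiet period an unplayed action has

$$\Delta z^i=b-\gamma\sigma+w^i(1-Ib+\nu\sigma)+O(\epsilon). \tag{9}$$

By (6), this is at least $b/2$. For the played action the expression is smaller by $1+(1-\gamma)\sigma$, so it is at least $-1$. An action chosen within the tolerance has $z^i\ge-D-1$ beforehand, for large $t$, and thus $z^i\ge-D-2$ afterwards. Put

$$V=\max\{0,\,-D-2-\min_iz^i\}.$$

Every quiet period of a regular epoch replaces $V$ by at most $\max\{0,V-b/2\}$.

We claim that a regular epoch starting with $V=0$ ends with $V=0$. This is clear for type $0$. For the other types, $V=0$ gives $\|z\|\le I(D+2)$. All gaps are then at most $2I(D+2)/\gamma$, so the epoch is tied.

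An action played in the quiet part has $z^i\ge-D-2$ from then until the end of the epoch. For any other action, add (8) and $\lambda$ copies of (9), using Lemma 3 and $\nu w^i=\gamma+(1-\gamma)\alpha^i+o(1)$. The change in $z^i$ over the epoch is

$$\lambda\big[G_c^i(\alpha)+(1-\gamma)\sigma\alpha^i+O(\epsilon)\big].$$

This is positive by (A1) and $\sigma\ge-1$, which proves the claim.

*Step 4: Ties are restored.* Choose a constant $V_0$ so large that a regular epoch starting with $V>V_0$ is not tied and keeps $V$ positive throughout. By (8) and (9), such an epoch changes $V$ by at most $(O(\epsilon)-b/2)\lambda$ if it is split, and at most $(O(C_1)-b/2)\lambda$ if it is ambiguous. Type $0$ does not increase $V$. The average of these bounds under the nominal probabilities is at most

$$\bar\lambda\big(O(\epsilon)+O(IC_1/m)-b/2\big)\le-1 .$$

For $0<V\le V_0$ we use only that a regular epoch raises $V$ by at most a constant $C_2$.

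Put $k(V)=\lceil2V/b\rceil$ and

$$\Psi=V-\Lambda3^{-k(V)},\qquad \Lambda=2(C_2+1)3^{k(V_0)} .$$

Suppose $V>0$. An epoch of type $0$, which has nominal probability $1/2$, lowers $k$ by at least one. It therefore lowers the second term of $\Psi$ by at least $2\Lambda3^{-k}$. Any other epoch raises that term by at most $\Lambda3^{-k}$. These bounds have nominal average $-\Lambda3^{-k}/2$.

We now have, for each type, an upper bound on $\Delta\Psi$ that is determined at the start of the epoch and is at most $C$ in absolute value. The nominal average of the bounds is at most $-1$ when $V>0$. When $V=0$ we take them to be zero, by Step 3.

Let $X_n$ be the relevant bound if epoch $n$ is regular, and $C\ell_n$ otherwise. Eventually $\Delta\Psi\le X_n$, and for large $n$

$$\mathbb E[X_n\mid\text{past}]\le-1\{V>0\}+C\xi .$$

Since $\Psi\ge-\Lambda$, (5) shows that eventually at most $C\xi n$ of the first $n$ epochs start with $V>0$.

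*Step 5: Counting choices.* Call an epoch *bad* if it is irregular or starts with $V>0$. Eventually bad epochs occupy at most $C\xi t$ dates. Choose $\xi$ so that their total length, and the total variation of $y$ and $V$ during them, are at most $\epsilon t$. All other late epochs start and end with $V=0$. Hence $V_t=O(\epsilon t)$, and so $\|z_t\|=O(\epsilon t)$.

In an epoch of type $l\ge1$ that is not bad, Lemma 3 and (3) give

$$\Delta y=\sum_{\tau\in\text{epoch}}\big(G_{c(\tau)}(\alpha_\tau)-e_{a_\tau}\big)+O(\epsilon\lambda_l).$$

There are only $O(\epsilon t)$ epochs of type $0$. Summing,

$$y_t=\sum_{\tau\le t}G_{c(\tau)}(\alpha_\tau)-t\alpha_t+O(\epsilon t). \tag{10}$$

Adding the coordinates of (10) gives $Y_t=O(\epsilon t)$. Thus $y_t=z_t+Y_tw_t=O(\epsilon t)$, and (10) yields (4). ∎

### 3.3 $\gamma\in(0,1)$, $\delta\notin\{0,\gamma,1\}$

For these parameters the counters record the frequencies, and the admissible maps are rich enough to produce any dynamics. Put

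$$\kappa=\gamma\ \text{ if }\delta>1,\qquad \kappa=\frac{(1-\delta)\gamma^2}{2I}\ \text{ if }\delta<1 .$$

For a Lipschitz map $F:\Delta(A)\to\Delta(A)$, let $\Phi$ be the flow of $\dot x=\kappa(F(x)-x)$. Given $\epsilon>0$ and $T>1$, say that play *follows $F$ from date $t_0$* if

$$\big\|\alpha_{t'}-\Phi_{\log(t'/t)}(\alpha_t)\big\|\le\epsilon\qquad\text{whenever }t_0\le t\le t'\le Tt .$$

This is a fixed-accuracy version of an asymptotic pseudotrajectory (Benaïm and Hirsch, 1996).

**Proposition 2.** *Let $0<\gamma<1$ and $\delta\notin\{0,\gamma,1\}$. Fix a Lipschitz $F:\Delta(A)\to\Delta(A)$, and $D\ge0$, $\epsilon>0$, $T>1$.*

*(a) There is a nonempty open set of positive environments, all satisfying (1) and $\|\alpha_*-\mathbf 1/I\|\le\epsilon$, with the following property. For every $D$-sharp agent and every initial state, play almost surely follows $F$ from some date.*

*(b) Given also $x\in\Delta(A)$ and a $D$-sharp agent, the open set and an initial state can be chosen so that, with probability at least $1-\epsilon$, his play follows $F$ from a date $t_0$ with $\|\alpha_{t_0}-x\|\le\epsilon$.*

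**Proof.** Mixing $F$ slightly with the uniform distribution changes the flow arbitrarily little on $[0,\log T]$. We may therefore assume that $F$ has interior values, and likewise that $x$ is interior. For part (a) any interior $x$ will do. Set

$$G_1(\alpha)=(1-\kappa)\alpha+\kappa F(\alpha),\qquad G_0(\alpha)=(1-\kappa)\alpha+\kappa x .$$

Both satisfy (A1), since $\kappa\le\gamma$. If $\delta>1$, take $b>0$ below all coordinates of both maps. Then $f\ge0$, and (A2) holds.

If $\delta<1$, take $b=1/I$. For either map write $G=G_c(\alpha)$, $d=G-b\mathbf 1$ and $d^*=\max_id^i\ge0$. Since $\sum_id^i=0$ and $u^i$ is the same decreasing function of the $i$th coordinate for every $i$, we have $\sum_iu^i(G)d^i\le0$. Also $\|u(\alpha)-u(G)\|\le\kappa/\gamma^2$ and $\sum_i|d^i|\le2Id^*$. Therefore

$$\sum_iu^i(\alpha)d^i\le\frac{2I\kappa}{\gamma^2}d^*=(1-\delta)d^*\le(1-\delta)\max_iu^i(\alpha)d^i ,$$

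which is (A2).

Choose $T_0\ge T$ with $T_0^{-\kappa}\le\epsilon/4$, and apply Lemma 4 with a small $\epsilon'$. Suppose that (4) holds from date $t$ on. Suppose also that, for each $t'$ in an interval beginning at $t$ and contained in $[t,T_0t]$, all but at most $\epsilon't'$ of the dates in $(t,t']$ have $c(\tau)=c$. On that interval,

$$t'\alpha_{t'}=t\alpha_t+\sum_{t<\tau\le t'}G_c(\alpha_\tau)+O(\epsilon't').$$

A solution of $\dot x=G_c(x)-x$, evaluated at time $\log(\tau/t)$, satisfies $d(\tau x)/d\tau=G_c(x)$. It therefore obeys the same relation with a bounded error. By Gronwall's inequality, for small $\epsilon'$ and large $t$, the frequencies stay within $\epsilon/2$ of the solution starting at $\alpha_t$. We call this the tracking estimate.

For $\chi>0$, the chain $E_\chi$ has a unique stationary distribution. It is carried by $\Omega_1$ and gives positive mass to $h_1$. The active states of any one loop have equal mass and $\sum_kp_{1,k}=0$, so all expected payoffs equal $\pi_0$. Positive environments close enough to $E_\chi$ therefore satisfy (1), have $\alpha_*$ nearly uniform, and have $\mu(\Omega_0)<\epsilon'$. The ergodic theorem and the tracking estimate with $c=1$ prove (a).

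For (b), choose $t_*$ large enough for the tracking estimate, and so that (4) holds at all $t\ge t_*$ with probability above $1-\epsilon/3$. By Lemma 4 this choice is independent of $\chi$. Start at $h_0$, and let $t_0$ be the first date in $\Omega_1$. For small $\chi>0$, the event

$$T_0t_*<t_0<\infty,\qquad\omega_{t_0}=h_1$$

has probability above $1-\epsilon/3$ in $E_\chi$, and hence in all environments close to it.

For the stationary chain, the maximal ergodic inequality bounds by $\mu(\Omega_0)/\epsilon'$ the probability that the running fraction of dates in $\Omega_0$ ever exceeds $\epsilon'$. Starting from $h_1$, this probability is thus at most $\mu(\Omega_0)/(\epsilon'\mu(h_1))$. That is below $\epsilon/3$ close to $E_\chi$, and the strong Markov property lets us apply the bound at $t_0$.

Outside these three exceptional events, the tracking estimate with $c=1$ shows that play follows $F$ from $t_0$. The estimate with $c=0$, applied from $\lceil t_0/T_0\rceil$ to $t_0$, gives $\|\alpha_{t_0}-x\|\le\epsilon$, because that flow contracts to $x$ at rate $\kappa$. ∎

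Since $\|\alpha_{t+1}-\alpha_t\|\to0$, the set of limit points of $\alpha_t$ is compact and connected under any behavior whatever. Up to approximation, the learning rule imposes no further restriction.

**Proposition 3.** *Let $0<\gamma<1$, $\delta\notin\{0,\gamma,1\}$ and $I\ge3$. Fix a $D$-sharp agent, a nonempty compact connected set $\mathcal L\subseteq\Delta(A)$, and $\epsilon>0$. There are a nonempty open set of positive environments satisfying (1) and an initial state such that, with probability at least $1-\epsilon$, the set of limit points of $\alpha_t$ is within Hausdorff distance $\epsilon$ of $\mathcal L$.*

**Proof.** The interior points of the simplex at distance less than $\epsilon/2$ from $\mathcal L$ form a connected open set of dimension at least two. Any finite subset of such a set lies on a smooth simple closed curve within it. So there is an interior curve $\Gamma$ of this kind within Hausdorff distance $\epsilon/2$ of $\mathcal L$.

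Using a tubular neighborhood, take a smooth vector field $g$, compactly supported in the interior of the simplex, for which $\Gamma$ is an attracting periodic orbit. After scaling $g$ down, $F(x)=x+g(x)$ maps the simplex into itself.

Choose $r\in(0,\epsilon/4)$ and an integer $T>1$ so that every solution starting within $r$ of $\Gamma$ has three properties on $[0,\log T]$: it stays within $\epsilon/4$ of $\Gamma$, it passes within $\epsilon/4$ of every point of $\Gamma$, and it ends within $r/2$ of $\Gamma$.

Apply Proposition 2(b) with accuracy $r/2$ and $x\in\Gamma$. By induction, the frequencies at the dates $T^kt_0$ are within $r$ of $\Gamma$. Between successive such dates they stay within $\epsilon/2$ of $\Gamma$ and, for large $k$, pass within $\epsilon/2$ of each of its points. ∎

For example, take $\mathcal L=\Delta(A)$. The agent's lifetime frequencies then return infinitely often to within $2\epsilon$ of every mixture, including every pure action. This happens although the environment forgets its past at a geometric rate and never responds to him.

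### 3.4 $\gamma\in(0,1]$, $0<\delta\ne\gamma$

When $\gamma=1$ the counters carry no information about choices, and only constant maps are admissible. These are enough to settle when the original prediction survives.

**Proposition 4.** *Let $0<\gamma\le1$, $0<\delta\ne\gamma$ and $D\ge0$.*

*(a) If $\delta=1$, then $\alpha_t\to\alpha_*$ almost surely for every $D$-sharp agent in every positive environment satisfying (1).*

*(b) If $\delta\ne1$, then for every $x\in\Delta(A)$ and $\epsilon>0$ there is a nonempty open set of positive environments, satisfying (1) and $\|\alpha_*-\mathbf 1/I\|\le\epsilon$, in which*

$$\limsup_{t\to\infty}\|\alpha_t-x\|\le\epsilon$$

*almost surely, for every $D$-sharp agent and every initial state.*

**Proof.** Part (a) is contained in Proposition 1. For (b) with $\gamma<1$, use Proposition 2(a) with $F\equiv x$, accuracy $\epsilon/2$, and $T$ large.

For $\gamma=1$, we may take $x$ interior and put $G_0=G_1\equiv x$. Condition (A1) is immediate. If $\delta>1$, (A2) holds with $b=\min_ix^i$. If $\delta<1$, it holds with $b=1/I$, because $f=x-b\mathbf 1$ has coordinate sum zero. Now (4) gives the bound. The conditions on expected payoffs follow as in the proof of Proposition 2. ∎

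## 4 Extensions

Because the examples form open sets, they include environments with distinct expected payoffs, as Heller and Sarin assume. They also survive experimentation with vanishing probability. For the perturbed rule of Definition 2, the results identify $1/t$ as the critical scale. The examples exist when $t\varepsilon_t$ is bounded, and the original prediction holds when $t\varepsilon_t\to\infty$ and $\varepsilon_t\to0$.

Three questions remain open. First, the construction needs $\delta>0$ for the moves to be invertible, and $\gamma>0$ for $U$ to be compact. It says nothing about $\delta=0$ or $\gamma=0$, and we do not know whether frequencies can cycle when $\gamma=1$. Second, Proposition 3 uses a chosen initial state and gives probability $1-\epsilon$. A uniform approximation of a vector field cannot rule out small traps near its rest points, so probability one would need a finer argument. Third, we have made no attempt to economize on states. It would be useful to know how many are needed for choice frequencies to cycle.
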